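# Q-Learning from Consecutive Experience without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for Q-learning with experience replay usually assume a linear MDP or zero inherent Bellman error. We study what is possible without these assumptions. First, we give a one-pass algorithm that approximates $Q^*$ from consecutive transitions in any discounted MDP with $A$ actions. Its limiting error is within a factor $O(1/(1-\gamma))$ of the best linear approximation. For uniformly random actions, it uses $d^{O(p)}$ time per step and converges at the rate $T^{-1/p}$, where $p$ is of order $\log A/\log(1/\gamma)$. It is therefore polynomial-time for every fixed $A$ and $\gamma$, and it needs no mixing condition. Second, assuming subexponential hardness of learning parity with noise, no algorithm is polynomial in all parameters. This holds even when $Q^*$ is exactly linear, the discount is constant, and coverage is so good that polynomially many samples suffice.

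## 1 Introduction

Q-learning fits a value function to targets computed from its own predictions, often using transitions collected by another policy. With function approximation, this procedure can diverge even when the features represent the optimal function $Q^*$ exactly (Baird, 1995). Experience replay and target networks are the usual remedies.

Agarwal et al. (2022) proved convergence rates for Q-learning with Reverse Experience Replay (RER), which processes consecutive transitions backwards. Jiang, Li and Xue (2024) studied larger learning rates and longer sequences, with the aim of bringing this theory closer to practice.

However, both analyses assume *Bellman completeness*: the Bellman backup of every linear function must be linear. This is much stronger than having features that describe $Q^*$, and adding one feature can destroy it. Without completeness, the known general guarantees come from searches over exponentially many candidates or cells. It has been unclear whether a better update rule could avoid this cost.

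In this paper, we answer this question from both sides.

- **An algorithm (Theorem 1).** Calibrated Q-learning competes with the best linear approximation of $Q^*$ along any trajectory on which every action has probability at least $\alpha$. For fixed $\alpha$ and $\gamma$, its time and sample complexity are polynomial in the dimension and the inverse accuracy. The accuracy exponent is optimal up to an additive constant (Proposition 1).
- **A computational barrier (Theorem 2).** Under a cryptographic assumption, the exponent in the running time cannot be an absolute constant. The hard instances mix in constant time and satisfy the coverage condition under which Xie and Jiang (2021) obtain polynomial sample complexity. No choice of replay order, learning rate or target network makes them tractable.

Our key algorithmic idea is to measure errors in $L^p$, where the Bellman operator contracts, and to replace least squares by a forecaster that does not expand this error. For the lower bound, we hide one bit in each state so that maximizing $Q^*$ over the actions reveals the bit, while efficient tests do not. To our knowledge, these are the first such algorithm and the first computational lower bound for linear $Q^*$ under this coverage condition.

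## 2 Preliminaries

**Markov Decision Process.** An MDP has a state space $\mathcal S$, a set of $A\ge2$ actions, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1)$. The learner knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$.

**Value Function and $Q$-Function.** We normalize values to lie in $[0,1]$. The Bellman operator is
$$
\mathcal TQ(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q(s',a').
$$
Its unique bounded fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. We call $Q^*$ *realizable* if $Q^*=\langle w^*,\phi\rangle$ for some $w^*$.

**$Q$-learning with Function Approximation.** For on-policy prediction, Tsitsiklis and Van Roy (1997) bound the limiting error of linear TD by a multiple of the best approximation error. Results for control are more limited:

- Melo et al. (2008) restrict the discount and the behavior policy.
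- Meyn (2024) proves boundedness of the iterates.
- Gradient and regularized methods reach stationary or biased solutions (Maei et al., 2010; Zhang et al., 2021).
- Target-network bounds contain the inherent Bellman error (Chen et al., 2023).

Under completeness, even exploration is computationally tractable (Golowich and Moitra, 2024; Fan, 2026).

**Learning without Completeness.** State aggregation converges (Gordon, 1995), but a grid on feature space has exponentially many cells. Approximate linear programming needs expectations at individual state-action pairs (de Farias and Van Roy, 2003), which a trajectory does not supply. For isolated transitions, feature coverage and ordinary concentrability are statistically insufficient (Amortila et al., 2020; Wang et al., 2021; Foster et al., 2022).

Xie and Jiang (2021) obtain polynomial sample complexity when the data distribution dominates every transition law and covers every action. Their algorithm compares all pairs of candidate functions, so it takes exponential time for a linear class. Kane et al. (2022) prove computational hardness for linear $Q^*$, on instances without such coverage.

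### 2.1 Problem Setups

The learner receives transitions $(s_t,a_t,r_t,s'_t)$ for $t=1,\dots,T$, in the order in which they were generated.

**Assumption 1 (Consecutive exploratory data).**

1. Given the past and $s_t$, every action has probability at least $\alpha>0$.
2. Given the past and $(s_t,a_t)$, we have $r_t=r(s_t,a_t)$ and $s'_t\sim P(\cdot|s_t,a_t)$.
3. The data form at most $J$ sub-trajectories. That is, $s_{t+1}=s'_t$ for all but at most $J-1$ indices $t<T$.

The behavior policy may depend on the learner. In particular, it may be $\varepsilon$-greedy, with $\alpha=\varepsilon/A$. The starting states are arbitrary, and no stationary distribution is required.

**Definition 1.** For $B>0$, let $\mathcal F_B$ be the set of functions $\langle w,\phi\rangle$ with $\|w\|\le B$ that take values in $[0,1]$.

**Definition 2.** The *critical exponent* is $p^*=\log(1/\alpha)/\log(1/\gamma)$. For an even integer $p>p^*+1$, put
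$$
\rho=\big(\gamma^{p-1}/\alpha\big)^{1/p}=\gamma^{1-(p^*+1)/p}<1 .
$$

If $p\ge p^*+2$, then $1-\rho\ge(1-\gamma)/p$. If $p\ge2p^*+2$, then $1-\rho\ge(1-\gamma)/2$.

## 3 Methodology

### 3.1 Motivation

Suppose for a moment that the data have a stationary distribution $\mu$. The action with the largest error is taken with probability at least $\alpha$, so Jensen's inequality gives
$$
\|\mathcal TQ-Q^*\|_{L^p(\mu)}\le\gamma\alpha^{-1/p}\|Q-Q^*\|_{L^p(\mu)} .
$$
Estimates of this type go back to Munos (2007). For $p=2$ the factor is usually larger than one. For $p>p^*$ it is smaller than one.

The difficulty is the regression step. Linear least squares can expand $L^p$ distances. Minimizing an $L^p$ loss does not help, because that loss does not estimate the conditional mean of a noisy target.

We ask for a different property. Let $y$ be a noisy target with conditional mean $Y$, and let $q$ be a prediction. Suppose that
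$$
\mathbb E\big[(q-f)^{p-1}(y-q)\big]=0\qquad\text{for every linear }f. \tag{1}
$$
Then $\mathbb E(q-f)^p=\mathbb E[(q-f)^{p-1}(Y-f)]$. Hölder's inequality gives $\|q-f\|_p\le\|Y-f\|_p$, which is the non-expansion we need.

The predictor $q$ need not be linear. The test functions in (1) are polynomials in $(q,\phi)$, so they span a space of dimension at most $(d+1)^{p-1}$. We can therefore enforce all the tests together.

### 3.2 Replacing Least Squares by Calibration

Condition (1) is a form of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). We enforce it with the root-finding method of defensive forecasting (Vovk et al., 2005) and the log-determinant potential of online regression (Azoury and Warmuth, 2001). Testing Bellman errors against joint functions of a candidate and $Q^*$ is the idea behind the tournament of Xie and Jiang (2021). Calibration has also been used for value prediction (van der Laan and Kallus, 2025; Morimura, 2026).

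Let $D=\binom{d+p-1}{p-1}$. Let $\Psi(x,q)\in\mathbb R^D$ list the monomials of degree $p-1$ in $(x,q)$, scaled by the square roots of their multinomial coefficients. Then
$$
\langle\Psi(x,q),\Psi(x',q')\rangle=(\langle x,x'\rangle+qq')^{p-1}. \tag{2}
$$

**Definition 3 (Forecaster).** A forecaster stores a matrix $\Lambda$ and a vector $S$. Initially $\Lambda=\lambda I$ and $S=0$, where $\lambda=(1+B^2)^{1-p}$. It has two operations.

- $\textsf{Predict}(x)$. Let $F(q)=S^\top\Lambda^{-1}\Psi(x,q)$. If $F(1)\ge0$, return $1$. Otherwise, if $F(0)\le0$, return $0$. Otherwise, bisect $[0,1]$ and return the first midpoint $q$ with $|F(q)|\le1/T$.
- $\textsf{Update}(x,y)$. Let $q=\textsf{Predict}(x)$ and $\Psi=\Psi(x,q)$. Add $\Psi\Psi^\top$ to $\Lambda$ and $(y-q)\Psi$ to $S$.

Here $F(q)$ is a ridge estimate of the error that the forecast $q$ would incur. The forecaster chooses a value at which this estimate suggests no correction.

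**Lemma 1.** *Consider any sequence of at most $T$ updates with $\|x_i\|\le1$ and $y_i\in[0,1]$, and let $q_i$ be the forecasts. For any $\|w\|\le B$, put $e_i=q_i-\langle w,x_i\rangle$. Then*
$$
\Big|\sum_ie_i^{p-1}(y_i-q_i)\Big|\le\sqrt{\Xi\Big(1+\sum_ie_i^{2p-2}\Big)},
\qquad \Xi=2+D\log\big(1+T(2+2B^2)^{p-1}\big).
$$

The proof is in Appendix A.1. The lemma makes no statistical assumption on the labels, so it applies to bootstrapped targets.

## 4 Sample Complexity of Calibrated $Q$-Learning

The algorithm alternates between two forecasters, each supplying the targets of the other. This resembles Double Q-learning (van Hasselt, 2010). Here it ensures that the values used in one target are exactly the predictions tested at the next step.

> **Algorithm 1: Calibrated Q-learning**
>
> **Require:** even degree $p$, norm bound $B$, number of transitions $T$.
>
> Initialize forecasters $0$ and $1$. For $t=1,\dots,T$, with $j=t\bmod2$:
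>
> 1. Set $q_t(a)=\textsf{Predict}_j(\phi(s_t,a))$ for every action $a$.
> 2. Receive $a_t$, $r_t$ and $s'_t$.
> 3. Set $y_t=(1-\gamma)r_t+\gamma\max_a\textsf{Predict}_{1-j}(\phi(s'_t,a))$.
> 4. Call $\textsf{Update}_j(\phi(s_t,a_t),y_t)$.

Each step takes $O(D^2+AD)$ arithmetic operations, up to factors polynomial in $p$ and logarithmic in the other parameters. We measure the error over all actions at the visited states:
$$
E_t=\max_a|q_t(a)-Q^*(s_t,a)| .
$$

**Theorem 1.** *Let Assumption 1 hold and let $p>p^*+1$ be even. Fix $f\in\mathcal F_B$ and $\delta\in(0,1)$, and put $\iota=\log(2/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\Big(\frac1T\sum_{t=1}^TE_t^p\Big)^{1/p}\le
\frac{5}{\gamma(1-\rho)}\Big(\frac1T\sum_{t=1}^T\big|(f-Q^*)(s_t,a_t)\big|^p\Big)^{1/p}
+\frac1\gamma\Big(\frac KT\Big)^{1/p},
$$
*where*
$$
K=\frac2{1-\rho}\Big(J+1+\frac{\iota}{1-\gamma}+\frac{2\Xi+\iota}{1-\rho}\Big).
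$$

*Sketch of Proof.* We split the prediction error into the TD error, a martingale difference, the approximation error, and $\gamma$ times the error at the next state. We multiply by the $(p-1)$-th power of the prediction error and sum over time. Lemma 1 controls the TD errors. Because transitions are consecutive, the next-state errors are later prediction errors, and their contribution contracts by $\rho$. Appendix A gives the full proof. ∎

With $p\ge2p^*+2$, the approximation factor is at most $10/(\gamma(1-\gamma))$. Theorem 1 is thus an off-policy control counterpart of the Tsitsiklis–Van Roy bound, in $L^p$ and for a nonlinear predictor. It also controls decisions, since a greedy action $\hat a_t$ for $q_t$ satisfies $V^*(s_t)-Q^*(s_t,\hat a_t)\le2E_t$.

Adding the feature coverage used in RER analyses gives a linear estimate that is accurate at every state.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $Q^*\in\mathcal F_B$. Write $\phi_t=\phi(s_t,a_t)$, and let $\hat w$ minimize $\sum_t(q_t(a_t)-\langle w,\phi_t\rangle)^2$. With probability at least $1-\delta$, for every $\kappa$ such that $\frac1T\sum_t\phi_t\phi_t^\top\succeq I/\kappa$,*
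$$
\|\langle\hat w,\phi\rangle-Q^*\|_\infty\le\frac{\sqrt\kappa}{\gamma}\Big(\frac KT\Big)^{1/p}.
$$

Take one trajectory, fix $\alpha$ and $\gamma$, and choose the even $p\in[p^*+2,p^*+4)$. Then $\tilde O(d^{p-1}(\sqrt\kappa/\epsilon)^p)$ transitions give accuracy $\epsilon$, in polynomial time. The next result shows that the exponent in Theorem 1 cannot be reduced below $p^*$.

**Proposition 1.** *For every $\alpha\le1/A$ and $T$, there are two MDPs with a common one-dimensional feature map and $Q^*\in\mathcal F_1$, and a behavior policy satisfying Assumption 1 with $J=1$, with the following property. For any estimator, in one of the two MDPs,*
$$
\frac1T\sum_tE_t\ge\frac{\gamma^2}2(4T)^{-1/p^*}
$$
*with probability at least $3/8$.*

The proof uses the standard combination lock and is in Appendix A.4.

## 5 Computational Hardness under Full Coverage

The example in Proposition 1 has poor coverage. One might hope that good coverage permits a fully polynomial algorithm, since it permits polynomial sample complexity. We show that it does not.

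An LPN (learning parity with noise) oracle has a uniform secret $\sigma\in\mathbb F_2^N$. It returns independent samples $(u,\langle u,\sigma\rangle+e)$, with $u$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$. A random oracle returns uniform pairs.

**Assumption 2 (Subexponential LPN).** There is a $\theta\in(2/3,1)$ such that no algorithm running in time $2^{N^\theta}$ distinguishes these oracles with advantage at least $N^{-2}$ for all large $N$.

The best known algorithms take time $2^{O(N/\log N)}$ (Blum et al., 2003), which is consistent with every $\theta<1$.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. For every large $N$, there is a family of finite MDPs with $d=2^{\Theta(N^{2/3}\log N)}$ and $A=d^{o(1)}$. Its members share their states, actions, initial state $s_1$, and efficiently computable rewards and features. Every member has the following properties.*

1. *Realizability: $Q^*=\langle w^*,\phi\rangle$ with $\|w^*\|\le d$.*
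2. *Coverage and mixing: $P(s'|s,a)\le C\,P(s'|\tilde s,\tilde a)$ for all arguments, with $C=O(\log^{3/2}d)$. Any two transition laws have total variation distance at most $3/4$.*
3. *Conditioning: if $s'\sim P(\cdot|s,a)$ and $a'$ is uniform, then $\mathbb E\,\phi(s',a')\phi(s',a')^\top\succeq I/\kappa$, with $\kappa=d\log^{O(1)}d$.*

*There is an accuracy $\epsilon=d^{-o(1)}$ for which the following holds under Assumption 2. For any $c<3\theta/2$, no learner running in time $\exp((\log d)^c)$ can, for all large $N$ and every member, output with probability at least $2/3$ an action $a$ satisfying $Q^*(s_1,a)\ge V^*(s_1)-\epsilon$. The learner may choose its actions adaptively, restart at $s_1$, and store all its experience.*

Since $3\theta/2>1$, this excludes time polynomial in $(d,A,C,\kappa,B,1/\epsilon)$. It also excludes efficiently finding an accurate $Q$-function or a near-optimal policy that can be evaluated efficiently, since either would supply such an action.

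*Sketch of Proof.* Each state carries an encrypted sign. The function $Q^*$ counts how many blocks of a hidden word an action cancels, and the largest achievable count depends on the sign. Large counts are very rare. We can therefore write the count as a pseudorandom function plus a small remainder. The pseudorandom part is paid as reward, and the remainder is encoded in the sign of the next state.

The remainder is small enough that the next layer can work at half the scale. After $N$ layers, the signal is statistically invisible. A hybrid argument then removes the secrets one layer at a time. Appendix B gives the full proof. ∎

Geometric decay of a signal appears in the statistical lower bounds of Weisz et al. (2021) and Wang et al. (2021). Golowich et al. (2024) use LPN to prove hardness of exploration, and Bangachev et al. (2025) reduce dense noisy equations to sparse ones.

Under uniform actions, these instances satisfy the coverage condition of Xie and Jiang (2021), and the trajectory can be thinned to nearly independent transitions. Their tournament over a net of weight vectors therefore needs only polynomially many samples. Algorithm 1 with $p=O(\log A)$ solves the instances in time $\exp(O(\log^2d))$. If Assumption 2 holds for every $\theta<1$, their complexity lies between $\exp((\log d)^{3/2-o(1)})$ and $\exp(O(\log^2d))$.

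## 6 Conclusion

For a fixed discount and exploration probability, Bellman completeness is unnecessary for polynomial-time Q-learning from consecutive experience. When the number of actions grows, realizability and full coverage do not give polynomial time, unless LPN has much faster algorithms than are known.

Two gaps remain. The upper and lower quasi-polynomial exponents do not match. Also, Algorithm 1 is exponential in $1/(1-\gamma)$, so it is impractical for long horizons. Proposition 1 shows that this is unavoidable without coverage. We do not know whether it is unavoidable with full coverage.

## A Sample Complexity Proofs

### A.1 Proof of Lemma 1

The prediction rule ensures that $F(q)(y-q)\le1/T$ for every $y\in[0,1]$. Consider one update from $(\Lambda,S)$ to $(\Lambda_+,S_+)$, and put $v=\Psi^\top\Lambda^{-1}\Psi$. The Sherman–Morrison formula gives $\Lambda_+^{-1}\Psi=\Lambda^{-1}\Psi/(1+v)$. Since $\Lambda_+^{-1}\preceq\Lambda^{-1}$,
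$$
S_+^\top\Lambda_+^{-1}S_+
\le S^\top\Lambda^{-1}S+\frac{2F(q)(y-q)}{1+v}+\frac{v}{1+v}
\le S^\top\Lambda^{-1}S+\frac2T+\log\frac{\det\Lambda_+}{\det\Lambda}.
$$
By (2), $\|\Psi\|^2\le2^{p-1}$, so every eigenvalue of $\Lambda$ stays at most $\lambda+T2^{p-1}$. Summing over the updates gives $S^\top\Lambda^{-1}S\le\Xi$.

Let $U=\Psi(-w,1)$. By (2), $\langle U,\Psi(x_i,q_i)\rangle=e_i^{p-1}$ and $\lambda\|U\|^2\le1$. Hence
$$
\langle U,S\rangle=\sum_ie_i^{p-1}(y_i-q_i),\qquad U^\top\Lambda U\le1+\sum_ie_i^{2p-2}.
$$
The Cauchy–Schwarz inequality proves the lemma. ∎

*Running time.* Maintaining $\Lambda^{-1}$ and $\Lambda^{-1}S$ costs $O(D^2)$ per update. The coefficients of $F$ cost $O(pD)$ per prediction. On $[0,1]$ we have $|F'|\le p2^p\sqrt{\Xi/\lambda}$, so bisection ends after $O(\log(Tp2^p\Xi/\lambda))$ steps.

### A.2 Error Decomposition and Bounds on Its Terms

Write $q_t=q_t(a_t)$, $Q^*_t=Q^*(s_t,a_t)$ and $f_t=f(s_t,a_t)$. Define
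$$
e_t=q_t-f_t,\qquad \beta_t=Q^*_t-f_t,\qquad
\zeta_t=(1-\gamma)r_t+\gamma V^*(s'_t)-Q^*_t .
$$
Let $u_t$ be the maximum in line 3 of Algorithm 1, minus $V^*(s'_t)$. Then
$$
e_t=(q_t-y_t)+\zeta_t+\beta_t+\gamma u_t. \tag{3}
$$
All predictions and targets lie in $[0,1]$, so $|e_t|,|u_t|,E_t\le1$. In particular, $e_t^{2p-2}\le e_t^p$. Below, $\|\cdot\|_p$ is the unnormalized norm on $\mathbb R^T$. Put
$$
K_0=J+1+\frac\iota{1-\gamma}\ge2,\qquad X=\big(\|e\|_p^p+K_0\big)^{1/p}.
$$

**Lemma 2 (TD and noise terms).** *With probability at least $1-\delta/2$,*
$$
\sum_te_t^{p-1}\big(q_t-y_t+\zeta_t\big)\le\frac{1-\rho}2X^p+\frac{2\Xi+\iota}{1-\rho}.
$$

*Proof.* Apply Lemma 1 to each forecaster and add the two bounds:
$$
\sum_te_t^{p-1}(q_t-y_t)\le\sqrt{2\Xi(2+\|e\|_p^p)}\le\sqrt{2\Xi X^p}\le\frac{1-\rho}4X^p+\frac{2\Xi}{1-\rho}.
$$
Given the past and $(s_t,a_t)$, the number $e_t$ is fixed. By the Bellman equation, $\zeta_t$ then has mean zero, and it lies in an interval of length one. Hoeffding's lemma shows that
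$$
\exp\Big(\eta\sum_te_t^{p-1}\zeta_t-\frac{\eta^2}8\sum_te_t^{2p-2}\Big)
$$
has expectation at most one, for every fixed $\eta$. Take $\eta=2(1-\rho)$ and apply Markov's inequality. With probability at least $1-\delta/2$,
$$
\sum_te_t^{p-1}\zeta_t\le\frac{1-\rho}4X^p+\frac{\iota}{2(1-\rho)}.
$$
Adding the two estimates proves the lemma. ∎

The next lemma shifts errors along the trajectory, as in the worst-case TD analysis of Schapire and Warmuth (1996).

**Lemma 3 (Bootstrap term).** *With probability at least $1-\delta/2$, both $\gamma\|u\|_p$ and $\gamma\|E\|_p$ are at most $\rho(X+\|\beta\|_p)$.*

*Proof.* Let $Z_t=(q_t-Q^*_t)^p=(e_t-\beta_t)^p\in[0,1]$. Condition on the past and $s_t$, and write $\mathbb E_t$ for this conditional expectation. The vector $q_t(\cdot)$ is then fixed, so $\mathbb E_tZ_t\ge\alpha E_t^p$. For $\eta=1-\gamma$,
$$
\mathbb E_te^{-\eta Z_t}\le1-\eta(1-\eta/2)\,\mathbb E_tZ_t\le\exp(-\eta\gamma\alpha E_t^p).
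$$
Iterating this bound and applying Markov's inequality shows that, with probability at least $1-\delta/2$,
$$
\alpha\gamma\|E\|_p^p\le\|e-\beta\|_p^p+\frac\iota{1-\gamma}.
$$
On this event, Minkowski's inequality gives
$$
(\alpha\gamma)^{1/p}\big(\|E\|_p^p+J\big)^{1/p}\le\big(\|e-\beta\|_p^p+K_0\big)^{1/p}\le X+\|\beta\|_p. \tag{4}
$$

The forecaster that supplies the target at step $t$ is unchanged when it predicts at step $t+1$. So $|u_t|\le E_{t+1}$ whenever $t<T$ and $s_{t+1}=s'_t$. At most $J$ indices are exceptions, and hence $\|u\|_p^p\le\|E\|_p^p+J$. Both claims now follow from (4), because $\gamma(\alpha\gamma)^{-1/p}=\rho$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Work on the events of Lemmas 2 and 3. Multiply (3) by $e_t^{p-1}$, sum over $t$, and apply Hölder's inequality to the last two terms:
$$
X^p\le K_0+\frac{1-\rho}2X^p+\frac{2\Xi+\iota}{1-\rho}+X^{p-1}\big(\rho X+2\|\beta\|_p\big).
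$$
Rearranging gives
$$
X^p\le K+\frac{4\|\beta\|_p}{1-\rho}X^{p-1}.
$$
Either $X\le K^{1/p}$, or we may divide by $X^{p-1}$ and use $K/X^{p-1}\le K^{1/p}$. In both cases $X\le K^{1/p}+4\|\beta\|_p/(1-\rho)$. Lemma 3 then gives
$$
\gamma\|E\|_p\le K^{1/p}+\frac{5\|\beta\|_p}{1-\rho}.
$$
Dividing by $\gamma T^{1/p}$ proves Theorem 1. ∎

For Corollary 1, take $f=Q^*=\langle w^*,\phi\rangle$. The vector $(\langle\hat w-w^*,\phi_t\rangle)_t$ is an orthogonal projection of $(q_t-Q^*_t)_t$. Therefore
$$
\frac{\|\hat w-w^*\|^2}\kappa\le\frac1T\sum_tE_t^2\le\Big(\frac1T\sum_tE_t^p\Big)^{2/p}.
$$
Theorem 1 and $\|\phi\|\le1$ finish the proof. ∎

### A.4 Proof of Proposition 1

Let $j=\lceil\log(4T)/\log(1/\alpha)\rceil$. The states are $0,\dots,j$, the initial state is $0$, and state $j$ is absorbing. At every other state, action 1 advances by one and all other actions return to $0$. The behavior policy gives action 1 probability $\alpha$ and divides the rest equally.

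In the first MDP, all rewards are zero. In the second, the reward is one at state $j$ and zero elsewhere. Let $\phi$ be the optimal $Q$-function of the second MDP. Both MDPs are then realizable, with weights $0$ and $1$. Everywhere,
$$
\phi\ge\gamma^{j+1}\ge\gamma^2(4T)^{-1/p^*}.
$$

The trajectory reaches $j$ with probability at most $T\alpha^j\le1/4$. Otherwise, the data and the estimates can be coupled to agree in the two MDPs. The two average errors then sum to at least $\gamma^{j+1}$. Thus, in one of the MDPs, the average error is at least $\gamma^{j+1}/2$ with probability at least $3/8$. ∎

## B Proof of Theorem 2

Set
$$
k=\lceil N^{1/3}/\log N\rceil,\quad b=\lceil N/k\rceil,\quad m=\lceil16k/\gamma\rceil,\quad n=mk,\quad l=\lceil\log_2(4n^2+1)\rceil .
$$
For large $N$ we have $k\ge3$, $n\le2^b$ and $(l+1)n=o(b)$. Divide $[n]$ into groups $I_1,\dots,I_m$ of size $k$.

A *word* is an element $y=(y_1,\dots,y_n)$ of $(\mathbb F_2^{l+1})^n$. We write each block as $y_i=(y_i^0,y_i')$, where $y_i^0$ is its first bit. Let
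$$
z(y)=\#\{i:y_i=0\}.
$$
Fourier expansions are written $R(y)=\sum_\xi\hat R(\xi)(-1)^{\langle\xi,y\rangle}$.

### B.1 Decomposing the Count

**Lemma 4.** *There is a real function $R$ on words such that:*

1. *$|z(y)-R(y)|\le k$ for all $y$;*
2. *$\sum_\xi|\hat R(\xi)|\le W:=n3^n$;*
3. *if $\hat R(\xi)\ne0$, then $\xi_i'\ne0$ for at least $k$ indices $i$.*

*Proof.* For $v\in\mathbb F_2^{l+1}$, let $\psi(v)$ be the average of $(-1)^{\langle\xi,v\rangle}$ over all $\xi\in\mathbb F_2^{l+1}$ with $\xi'\ne0$. Then $\psi(0)=1$. For $v\ne0$, the value is $0$ or $-1/(2^l-1)$, so $|\psi(v)|\le1/(4n^2)$. Define
$$
R(y)=\sum_{I\subseteq[n],\,|I|\ge k}|I|\prod_{i\in I}\psi(y_i)\prod_{i\notin I}\mathbf 1[y_i\ne0].
$$

Let $Z=\{i:y_i=0\}$. Only sets $I\supseteq Z$ contribute. The set $I=Z$ contributes $z(y)\mathbf 1[z(y)\ge k]$. The other sets contribute at most $n\big((1+\frac1{4n^2})^n-1\big)\le1$ in absolute value. This proves item 1.

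The Fourier $\ell_1$ norms of $\psi$ and $\mathbf 1[\,\cdot\ne0]$ are at most $1$ and $2$. So the norm of $R$ is at most $n\sum_I2^{n-|I|}=W$, which is item 2. Every frequency in the term indexed by $I$ has $\xi_i'\ne0$ for all $i\in I$, which gives item 3. ∎

We also need linear maps $G_1,\dots,G_n:\mathbb F_2^N\to\mathbb F_2^b$ such that
$$
\text{any $k$ of the maps $G_i$ have trivial common kernel.} \tag{5}
$$
To construct them, embed $\mathbb F_2^N$ linearly into the polynomials of degree less than $k$ over $\mathbb F_{2^b}$. Let the $G_i$ be the evaluations at $n$ distinct points. A nonzero polynomial has fewer than $k$ roots, so (5) holds.

### B.2 The Family of MDPs

A member is specified by secrets $\sigma_1,\dots,\sigma_N\in\mathbb F_2^N$ and $\omega\in\{\pm1\}$. Put $\eta_h=2^{-h-1}/W$ for $h\in[N]$.

**States and Rewards.** A state is a pair $(x,o)$ of a *position* $x$ and a *coin* $o\in\{0,1\}$. The reward is $o$. A position is either the root or a triple $(h,M,c)$. Here $h\in[N]$ is the layer, $M=(M_1,\dots,M_n)$ with $M_i\in\mathbb F_2^{(l+1)\times b}$, and $c$ is a word. The initial state is the root with coin $0$.

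The hidden word and the group signs of a position in layer $h$ are
$$
y_i=c_i+M_iG_i\sigma_h,\qquad \chi_j=(-1)^{\sum_{i\in I_j}y_i^0}.
$$
For $\tau\in\{\pm1\}$, let $\nu_{h,\tau}$ have density $\prod_{j=1}^m(1+\tau\chi_j/2)$ with respect to the uniform law on layer $h$. Under this law, $M$ is uniform and each $\chi_j$ has mean $\tau/2$.

**Actions.** An action is a word $a$ with $\sum_{i\in I_j}a_i^0=0$ for every group $I_j$. Let $\operatorname{sgn}(a)$ be $+1$ if the last bit of $a_1$ is zero, and $-1$ otherwise.

**Transitions.** Given the current state and action, the next coin and the next position are independent. With probability $1/2$ the position *restarts*. It is then drawn from one of $2N+1$ laws, chosen uniformly: the laws $\nu_{h,\tau}$ and the point mass at the root. Otherwise the position *advances*, as in the table. There, $z$ and $R$ are evaluated at $y+a$.

| Current position | Mean of the next coin | Law of the position after advancing |
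|---|---|---|
| root | $1/2$ | $\nu_{1,\tau}$ with $\tau=\omega\operatorname{sgn}(a)$ |
| layer $h<N$ | $1/2+\eta_hR$ | $\nu_{h+1,\tau}$, for a random sign with $\mathbb E\tau=16(z-R)/(\gamma m)$ |
| layer $N$ | $1/2+\eta_Nz$ | the root |

By Lemma 4, $|\mathbb E\tau|\le1$ and every coin mean lies in $[1/4,3/4]$.

**Features.** Let $\phi=\bar\phi/\sqrt d$, where $\bar\phi$ has the following coordinates:

- the coin feature $2o-1$;
- the indicator of the root, and this indicator times $\operatorname{sgn}(a)$;
- the indicator of each layer $h$;
- for each $h$, $i$ and $v\in\mathbb F_2^b$, the indicator of layer $h$ times $\mathbf 1[c_i+a_i+M_iv=0]-2^{-l-1}$.

Thus $d=N(n2^b+1)+3$ and $\|\phi\|\le1$. The features do not depend on the secrets. Also $A\le2^{(l+1)n}=d^{o(1)}$.

### B.3 Realizability, Coverage and Conditioning

Put $\epsilon=(1-\gamma)\gamma^2m\eta_1/8$, which is $d^{-o(1)}$.

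**Lemma 5.** *There are constants $C_0,\dots,C_N$ such that*
$$
Q^*((x,o),a)=(1-\gamma)o+
\begin{cases}
C_0+\epsilon\,\omega\operatorname{sgn}(a)&\text{at the root},\\
C_h+\gamma(1-\gamma)\eta_h\,z(y+a)&\text{in layer }h.
\end{cases} \tag{6}
$$

*Proof.* The functions of the form (6) make up a closed set. Since $\mathcal T$ is a contraction, it suffices to show that $\mathcal T$ maps this set into itself. Let $Q$ have the form (6).

An action can cancel all $k$ blocks of group $j$ if $\chi_j=1$. If $\chi_j=-1$, it can cancel $k-1$ of them and no more. Hence
$$
\max_az(y+a)=n-\frac m2+\frac12\sum_j\chi_j .
$$
Under $\nu_{h,\tau}$ this has mean $n-m/2+m\tau/4$.

Restarts contribute a constant to $\mathcal TQ$. In layer $h<N$, up to a constant depending only on $h$,
$$
\mathcal TQ-(1-\gamma)o
=\gamma(1-\gamma)\Big[\eta_hR+\frac12\gamma\eta_{h+1}\frac m4\,\mathbb E\tau\Big]
=\gamma(1-\gamma)\big[\eta_hR+\eta_h(z-R)\big].
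$$
This is the required term. In layer $N$, the next coin alone contributes $\gamma(1-\gamma)\eta_Nz$. At the root, the nonconstant contribution is $\frac12\gamma^2(1-\gamma)\eta_1\frac m4\tau=\epsilon\,\omega\operatorname{sgn}(a)$. ∎

**Property 1.** The count $z(y+a)$ is a constant plus the sum of the coordinates of $\bar\phi$ indexed by $(h,i,G_i\sigma_h)$. So (6) is linear in $\bar\phi$. The coefficients of the root and layer indicators are averages of $Q^*$ over a uniform coin and action, and hence lie in $[0,1]$. All other coefficients have absolute value at most one. After rescaling, $\|w^*\|\le d$.

**Property 2.** Every next-position law is a mixture of the same $2N+1$ laws, each with weight at least $1/(4N+2)$. Coin probabilities lie in $[1/4,3/4]$. So we may take $C=3(4N+2)=O(\log^{3/2}d)$. Every transition law also dominates one quarter of the product of the restart law and a fair coin. This gives the bound on total variation.

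**Property 3.** Draw a position from $\nu_{h,\tau}$ and a uniform action. We claim that the vectors $c_i+a_i+M_iv$, indexed by $(i,v)$, are uniform and pairwise independent. For distinct blocks, this holds because $k\ge3$ makes any two blocks of $a$ independent and uniform. Within one block, it holds because $a_i$ is uniform given the position, and $M_i(v-v')$ is uniform for $v\ne v'$.

It follows that, under any transition law, the coordinates of $\bar\phi$ other than the coin feature are orthogonal. Their second moments are at least $2^{-l-2}/(4N+2)$. The coin feature is independent of them and has mean at most $1/2$ in absolute value. So for any linear combination $Y$ of the other coordinates and any real $t$,
$$
\mathbb E\big(t(2o-1)+Y\big)^2\ge\tfrac12\big(t^2+\mathbb EY^2\big).
$$
We may therefore take $\kappa=d(4N+2)2^{l+3}$.

### B.4 Simulating One Layer from LPN Samples

**Lemma 6.** *Fix $h<N$. There is a procedure running in time $\operatorname{poly}(d)$ that receives a sign $\tau$, outputs a position in layer $h$, receives an action, and outputs a coin. It uses at most $m+1$ fresh oracle samples.*

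1. *With an LPN oracle whose secret is $\sigma_h$, the position has law $\nu_{h,\tau}$. Given the position and the action, the coin has mean $1/2+\eta_hR(y+a)$.*
2. *With a random oracle, the position is uniform. Given the position and the action, the coin is fair.*

*The same holds for $h=N$ with a fair coin in both cases.*

*Proof.* Choose a frequency $\xi$ with probability $4\eta_h|\hat R(\xi)|$, and choose $\xi=\bot$ with the remaining probability. This is possible because $4\eta_hW\le1$. For $h=N$, always choose $\bot$.

Let $\mathbf e$ be the first coordinate vector of $\mathbb F_2^{l+1}$. Consider the linear functions
$$
U_j(M)=\sum_{i\in I_j}G_i^\top M_i^\top\mathbf e\quad(1\le j\le m),\qquad
U_0(M)=\sum_{i=1}^nG_i^\top M_i^\top\xi_i,
$$
with $U_0$ omitted if $\xi=\bot$.

*The map $M\mapsto(U_j(M))_j$ is surjective.* Suppose that $\sum_j\langle v_j,U_j(M)\rangle=0$ for all $M$. Then, for every $j\ge1$ and $i\in I_j$,
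$$
\mathbf e\,(G_iv_j)^\top+\xi_i\,(G_iv_0)^\top=0 .
$$
The last $l$ rows show that $G_iv_0=0$ whenever $\xi'_i\ne0$. Lemma 4 and (5) give $v_0=0$. The first row then gives $G_iv_j=0$ for all $i\in I_j$, so $v_j=0$ by (5). If $\xi=\bot$, only this last step is needed.

*The procedure.* Obtain one oracle sample $(u_j,\ell_j)$ for each $U_j$. Draw $M$ uniformly subject to $U_j(M)=u_j$ for all $j$. Draw $c$ uniformly subject to
$$
(-1)^{\ell_j+\sum_{i\in I_j}c_i^0}=\tau\qquad(1\le j\le m).
$$
Output $(h,M,c)$. On receiving the action $a$, output a fair coin if $\xi=\bot$. Otherwise, output the coin $o'$ defined by
$$
2o'-1=\operatorname{sign}(\hat R(\xi))\,(-1)^{\langle\xi,c+a\rangle+\ell_0}.
$$
By surjectivity, $M$ is uniform conditionally on each value of $\xi$.

*LPN oracle.* Write $\ell_j=\langle u_j,\sigma_h\rangle+e_j$. The noise bits are independent of each other and of $(\xi,M)$. The constraints on $c$ say exactly that $\chi_j=\tau(-1)^{e_j}$. So the position has law $\nu_{h,\tau}$ and is independent of $(\xi,e_0)$. The action is chosen without access to $(\xi,e_0)$, so this independence extends to it. Moreover,
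$$
2o'-1=\operatorname{sign}(\hat R(\xi))\,(-1)^{\langle\xi,y+a\rangle+e_0}.
$$
Averaging over $\xi$ and $e_0$ gives $\mathbb E[2o'-1\mid x,a]=2\eta_hR(y+a)$, as required.

*Random oracle.* Given $(\xi,M)$, the labels are independent fair bits. So $c$ is uniform, and $\ell_0$ makes the coin fair given the position and the action.

All coefficients $\hat R(\xi)$ can be computed in time $2^{O(ln)}=d^{o(1)}$. The rest of the procedure is linear algebra over $\mathbb F_2$. ∎

### B.5 The Hybrid Argument

Suppose that a learner contradicts Theorem 2. Its time bound is $T=\exp((\log d)^c)=2^{o(N^\theta)}$. In every environment below, we stop it after time $T$ and use a default action if it has not answered. Draw all secrets uniformly. By (6), the learner's action satisfies $\operatorname{sgn}(a)=\omega$ with probability at least $2/3$.

Let $\mathcal M_{N+1}$ be the same environment, except that the coin drawn on leaving layer $N$ is fair. This changes the law of the interaction by at most $Tn\eta_N\le T2^{-N}=o(1)$ in total variation.

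For $h\le N$, obtain $\mathcal M_h$ from $\mathcal M_{h+1}$ by making two changes. Every position drawn in layer $h$ is now uniform, and every coin drawn on leaving layer $h$ is now fair. Let $\pi_h$ be the probability that $\operatorname{sgn}(a)=\omega$ in $\mathcal M_h$. Then $\pi_{N+1}\ge2/3-o(1)$. The environment $\mathcal M_1$ does not depend on $\omega$, so $\pi_1=1/2$.

In $\mathcal M_{h+1}$, the sign sent from layer $h$ to the next layer has no effect, and the secrets $\sigma_{h+1},\dots,\sigma_N$ are unused. The secret $\sigma_h$ therefore enters only through the laws $\nu_{h,\tau}$ and the coin drawn on leaving layer $h$. Lemma 6 simulates exactly these two things.

The distinguisher chooses $h\in[N]$ uniformly and draws $\omega,\sigma_1,\dots,\sigma_{h-1}$ itself. It runs the learner and uses Lemma 6 at every visit to layer $h$. It can generate the required sign $\tau$, since this sign comes from a restart, from the root, or from layer $h-1$. It accepts if the final action has sign $\omega$.

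With an LPN oracle, this simulates $\mathcal M_{h+1}$. With a random oracle, it simulates $\mathcal M_h$. Its advantage is
$$
\frac1N\sum_{h=1}^N(\pi_{h+1}-\pi_h)\ge\frac{1/6-o(1)}N .
$$
Sampling each rational distribution to total variation error $2^{-2N}$ changes this by $o(1/N)$. The running time is $T\operatorname{poly}(d)=2^{o(N^\theta)}$, because $\theta>2/3$. This contradicts Assumption 2 and proves Theorem 2. ∎
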